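# THE STABLE SET AND p-MEDIAN PROBLEMS ON GRAPHS OF BOUNDED IMBALANCE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The imbalance of a graph is the largest difference between the sizes of the two sides of a connected induced bipartite subgraph. The graphs of imbalance at most one are the claw-free graphs. We show that, for every fixed $d$, a maximum weight stable set, with or without a prescribed cardinality, can be found in polynomial time in graphs of imbalance at most $d$. This extends a theorem of Minty. It follows that the $p$-median and uncapacitated facility location problems are polynomial on the directed graphs whose $p$-median relaxation has, for all $p$, only extreme points with denominators bounded by a fixed constant. Half-integrality for a single value of $p$ leaves the $p$-median problem NP-hard.

*Key words and phrases.* $p$-median problem, uncapacitated facility location problem, stable sets, claw-free graphs, half-integrality.

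## 1. INTRODUCTION

Let $G=(V,A)$ be a directed graph with a cost on each arc. We exclude loops and parallel arcs, but allow opposite arcs. In the *$p$-median problem* (pMP) one opens $p$ nodes as centers and sends every other node to a center along an arc, at minimum total cost. In the *uncapacitated facility location problem* (UFLP) any number of centers may be opened, each at a given price. The usual linear system is

$$\sum_{v\in V}y(v)=p, \tag{1}$$

$$\sum_{v:(u,v)\in A}x(u,v)=1-y(u)\quad\forall u\in V, \tag{2}$$

$$x(u,v)\le y(v)\quad\forall (u,v)\in A, \tag{3}$$

$$0\le y(v)\le 1\quad\forall v\in V, \tag{4}$$

$$x(u,v)\ge 0\quad\forall (u,v)\in A, \tag{5}$$

$$\sum_{a\in A(C)}x(a)\le\frac{|A(C)|-1}{2}\quad\text{for each odd directed cycle } C. \tag{6}$$

We write $P_p(G)$, $PC_p(G)$, $P(G)$ and $PC(G)$ for the polytopes given by (1)–(5), (1)–(6), (2)–(5) and (2)–(6), respectively.

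Baïou and Barahona [3] proved that $PC_p(G)$ is integral when $G$ is a restricted $Y$-graph. They later characterized the directed graphs for which $P_p(G)$ is integral for all $p$ [4], and the oriented graphs for which $PC_p(G)$ is [5]. With Correa [6] they determined, in a prize-collecting model, when adding (1) to the integer hull of the UFLP creates no fractional extreme point, and they gave polynomial algorithms for that case.

All these results concern integral polytopes. The proof in [3], however, passes through two weaker statements. It first shows that the components of an extreme point lie in $\{0,1,\alpha,1-\alpha\}$ for some $\alpha$, and then that $\alpha=\frac12$. This suggests a question. *Is the pMP polynomial as soon as the extreme points are half-integral for all $p$, or more generally have bounded denominators?* Half-integrality alone is usually of no help in exact optimization, as the vertex cover problem shows. Here the answer is positive, and it holds for every set packing problem.

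Let $H$ be an undirected graph. Its *imbalance* $\operatorname{imb}(H)$ is the maximum of $|K_1|-|K_2|$ over all connected induced bipartite subgraphs of $H$ with sides $K_1,K_2$. A *claw* is an induced $K_{1,3}$. A claw has imbalance 2, and a connected bipartite graph without claws is a path or an even cycle. So $\operatorname{imb}(H)\le1$ if and only if $H$ is claw-free. For that case the following is known.

**Theorem 1** (Minty [15], Nakamura and Tamura [16]). *A maximum weight stable set in a claw-free graph can be found in polynomial time.*

Our main result extends this to every fixed imbalance. All weights and costs are rational.

**Theorem 2.** *Given an integer $d\ge2$ and a weighted graph $H$ with $n$ vertices and $\operatorname{imb}(H)\le d$, one can find a maximum weight stable set. For every $k$ one can also find a maximum weight stable set of size $k$, or decide that no stable set has this size. The running time is $n^{d^{O(1)}}$ times a polynomial in the encoding length of the weights.*

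Say that a polytope has *denominators at most $d$* if each component of each of its extreme points is a fraction with denominator at most $d$.

**Theorem 3.** *Fix $d$. The pMP and the UFLP can be solved in polynomial time on the directed graphs $G$ such that $P_p(G)$ has denominators at most $d$ for all $p$. The same holds with $PC_p(G)$ in place of $P_p(G)$.*

The algorithms take the bound $d$ as given and do not test it. The exponent is large, and we have not tried to reduce it.

Theorem 1 was previously extended to fork-free graphs [14] and to graphs with no induced union of $\ell$ disjoint claws [7]. A quasi-polynomial algorithm is known when any fixed forest of paths and subdivided claws is excluded as an induced subgraph [13]. Every such forest has imbalance at most 2, so none of these results covers even the case $d=2$ of Theorem 2. Integer programs with bounded subdeterminants are known to be polynomial when there are two nonzeros per row [12], and when the matrix is the transpose of a network matrix up to a constant number of rows and columns [1]. Theorem 3 assumes neither structure, and bounded subdeterminants of (1)–(5) imply its hypothesis.

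Several of our ingredients come from earlier work. The pMP was treated as a stable set problem by Avella and Sassano [2], and Stauffer [18] treated $Y$-free graphs by means of matchings. Claw-free graphs were linked to integrality under a cardinality constraint by Calvillo [8]. Wings, and the study of three vertices from different wings, are due to Minty [15]. Lemma 7(ii) is a one-row form of the proximity argument of [11] and [1], and the passage from improvement to optimization is the scaling method of [17]. The new step is Theorem 12. It produces polynomially many claw-free induced subgraphs, one of which contains all but a bounded number of vertices of the stable set that we look for.

We speak of nodes and arcs in $G$, and of vertices and edges in $H$. The neighborhood of a vertex $v$ is $N(v)$. For a set $X$ of vertices, $N[X]$ consists of $X$ and its neighbors, and $H[X]$ is the induced subgraph. A *branch vertex* of a graph is a vertex of degree at least three.

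Section 2 collects elementary facts about the imbalance. Theorem 2 is proved in Section 3. Section 4 contains the proof of Theorem 3 and shows that two natural weakenings of its hypothesis lead to NP-hard problems.

## 2. SOME BASIC FACTS ABOUT THE IMBALANCE

Let $STAB(H)$ be the convex hull of the incidence vectors of the stable sets of $H$. Let $FRAC(H)$ be given by $0\le x\le1$ and $x(u)+x(v)\le1$ for each edge $uv$.

**Lemma 4.** *Let $R$ be a polytope with $STAB(H)\subseteq R\subseteq FRAC(H)$. If $\{x\in R:\sum_v x(v)=k\}$ has denominators at most $d$ for every integer $k$, then $\operatorname{imb}(H)\le d$.*

*Proof.* Let $K$ be a connected induced bipartite subgraph whose sides satisfy $\delta=|K_1|-|K_2|\ge2$. In $FRAC(H)$ set $x=0$ outside $K$, and $x(u)+x(v)=1$ for each edge of $K$. The resulting face is the segment joining the incidence vectors of $K_1$ and $K_2$. It lies in $R$, so it is a face of $R$. The hyperplane $\sum_v x(v)=|K_2|+1$ meets it in a single point, which has the value $1/\delta$ on $K_1$. This point is extreme in the corresponding slice of $R$, hence $\delta\le d$. ∎

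**Remark 5.** For $R=STAB(H)$ the converse also holds. An extreme point of a slice lies on an edge of $R$, as in [3, Lemma 3], and two stable sets are adjacent exactly when their symmetric difference induces a connected graph [9]. Thus the imbalance is the largest denominator that a cardinality constraint can create in the stable set polytope.

For the rest of this section we assume that $\operatorname{imb}(H)\le d$, where $d\ge1$.

**Lemma 6.** *No vertex has more than $d+1$ pairwise nonadjacent neighbors. Every connected induced bipartite subgraph $K$ has fewer than $2d^3$ branch vertices.*

*Proof.* The first statement follows by looking at induced stars. Let $B$ be the set of branch vertices of $K$ in the side $K_1$. A vertex of $K$ has at most $d(d+1)$ vertices at distance two in $K$. So there is $B'\subseteq B$ with $|B'|\ge|B|/(d^2+d+1)$ whose members have disjoint neighborhoods in $K$. Assume that $B'\neq\emptyset$.

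The edges incident to $B'$ form a forest. Extend it to a spanning tree of $K$, and remove the leaves of this tree that lie in $K_1$. We obtain a tree with sides $K_1'$ and $K_2$, in which the vertices of $K_1'$ have degree at least two and those of $B'$ at least three. Counting edges gives
$$|K_1'|+|K_2|-1\ge2|K_1'|+|B'|.$$
The vertices of this tree induce a connected bipartite graph, so $|B'|\le d-1$. Hence $|B|\le d^3-1$, and the same bound holds for the other side. ∎

If $S$ and $T$ are stable sets and $D$ is a union of components of $H[S\triangle T]$, then $S\triangle D$ and $T\triangle D$ are stable. Exchanging one component changes the size by at most $d$.

**Lemma 7.** *Let $c$ be a weight vector and $k\ge0$ an integer. With $O(n)$ computations of a maximum weight stable set in $H$, one can either decide that no stable set has size $k$, or find a stable set $S$ such that*

(i) *$S$ has maximum weight among the stable sets of its size, and $0\le k-|S|\le d-1$;*

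(ii) *for some maximum weight stable set $T$ of size $k$, the graph $H[S\triangle T]$ has at most $2d-1$ components.*

*Proof.* We use the standard parametric search. Call a stable set *$\lambda$-optimal* if it maximizes $c(S)-\lambda|S|$. Let $\Lambda=1+\sum_v|c(v)|$. Then $S_1=\emptyset$ is $\Lambda$-optimal, and a $(-\Lambda)$-optimal set $S_2$ has maximum size. We are done if $k\ge|S_2|$, so assume that $|S_1|\le k<|S_2|$.

Take the $\lambda$ for which $S_1$ and $S_2$ have equal value, and compute a $\lambda$-optimal set $S_3$. The points $(|S_j|,c(S_j))$ lie on the upper concave envelope of the points given by all stable sets. So if $S_3$ has a larger value than $S_1$, then $|S_1|<|S_3|<|S_2|$. In that case replace $S_1$ or $S_2$ by $S_3$, keeping $|S_1|\le k<|S_2|$, and repeat. After at most $n$ steps $S_1$ and $S_2$ are optimal for the same $\lambda$.

No component of $H[S_1\triangle S_2]$ improves the value of $S_1$, and together they leave it unchanged. So each of them leaves it unchanged. Exchange them one at a time, and let $S$ be the last set in this sequence that has size at most $k$. This gives (i).

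Choose a maximum weight stable set $T$ of size $k$ with $|S\triangle T|$ minimum. Let $\delta_1,\dots,\delta_q\in[-d,d]$ be the changes in the size of $S$ caused by the components of $H[S\triangle T]$. Suppose that a nonempty subfamily has sum zero, and let $D$ be the union of its components. By (i),
$$c(T\triangle D)-c(T)=c(S)-c(S\triangle D)\ge0,$$
contrary to the choice of $T$. So there is no such subfamily.

Order the $\delta_j$ by taking a negative term when the current sum is positive, and a positive term otherwise. Once the required sign is not available, the sums move monotonically to $k-|S|$. Thus all $q+1$ partial sums, including the empty one, lie in $[-d+1,d]$. They are distinct, hence $q\le2d-1$. ∎

Taking $d=1$, Theorem 1 and Lemma 7(i) show that in a claw-free graph a maximum weight stable set of any prescribed size can be found in polynomial time.

## 3. OPTIMIZATION OVER THE STABLE SETS WHEN THE IMBALANCE IS BOUNDED

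In this section $d\ge2$, $\operatorname{imb}(H)\le d$, and $S$ is a fixed stable set. We need some definitions and four lemmas.

Let $U_0$ be the set of vertices that have exactly two neighbors in $S$. The *wing* of $u\in U_0$ is the pair $N(u)\cap S$. For $U\subseteq U_0$ consider the following configurations of distinct vertices of $U$.

- **Type 1.** Adjacent vertices $u,v$ with disjoint wings.
- **Type 2.** Neighbors $u,v,w$ of some $s\in S$, with three different wings, such that $uv$ and $vw$ are edges and $uw$ is not.
- **Type 3.** Pairwise nonadjacent neighbors $u,v,w$ of some $s\in S$, such that either $v$ and $w$ have different wings or all three have the same wing.
- **Type 4.** Nonadjacent vertices $u,w$ with the same wing $\{t,s\}$, and a vertex $v\in N(s)$ with another wing that is adjacent to both.
- **Type 5.** Adjacent vertices $u,v$ with the same wing $\{t,s\}$, and vertices $x\in N(s)$, $z\in N(t)$ with wings other than $\{t,s\}$, both adjacent to $v$ and neither adjacent to $u$.

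An *obstruction in $U$* consists of such a configuration together with the wings of its vertices. The vertex $u$ is its *mark*. An obstruction has at most four vertices in $U$ and at most four in $S$. Two obstructions are *separated* if they are disjoint and no edge joins them.

We say that $U$ is *$i$-clean* if it has no obstruction of type at most $i$. If $U$ is 1-clean and $v\in U$ has wing $\{t,s\}$, then

$$N(v)\cap(S\cup U)\subseteq N[t]\cup N[s]. \tag{7}$$

**Lemma 8.** *If $U$ is 5-clean, then $H[S\cup U]$ is claw-free.*

*Proof.* The leaves of a claw centered in $S$, suitably named, form a configuration of type 3. So there is no such claw.

Suppose that a claw has center $v\in U$, with wing $\{t,s\}$. By (7) we may assume that two leaves $x,x'$ lie in $N[s]$. They are nonadjacent, so both are in $U\cap N(s)$. The third leaf $z$ is not $s$, and it is not in $N(s)$ since no claw is centered at $s$. Thus $z\in N[t]\setminus N[s]$.

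If neither $x$ nor $x'$ has wing $\{t,s\}$, then $x,v,x'$ form a configuration of type 2 or 4. If both have this wing, then $x,x',z$ are the leaves of a claw centered at $t$. If only one has it, say $x'$, then $z\ne t$ and we have a configuration of type 5 with $u=x'$. ∎

An *alternating path in $U$* is an induced path whose vertices belong alternately to $S$ and to $U$. The wing of an inner vertex from $U$ consists of its two neighbors on the path. The next lemma shows that an obstruction marked on such a path can be used to make the path branch.

**Lemma 9.** *Let $U$ be $(i-1)$-clean, let $Q$ be an alternating path in $U$, and let $W$ be an obstruction of type $i$ in $U$ whose mark is on $Q$. Suppose that no end of $Q$ is in $N[W]$. Then $H'=H[V(Q)\cup W]$ has a connected induced bipartite subgraph that contains both ends of $Q$ and has a branch vertex.*

*Proof.* Suppose not. A *route* is an induced path of $H'$ between the ends of $Q$. For a vertex $a$ of a route $R$, let $R_{\le a}$ and $R_{\ge a}$ be the parts of $R$ that end and start at $a$. We first prove two properties of routes.

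(a) *If a vertex outside a route is adjacent to three consecutive vertices of the route, then its neighbors on the route are three or four consecutive vertices.*

(b) *No claw of $H'$ has its center and two of its leaves on a route.*

Let $b$ be a vertex outside a route $R$, and let $l$ and $r$ be its first and last neighbors on $R$. These are inner vertices, since the ends of $Q$ have degree one in $H'$. Suppose that $b$ has a neighbor $a$ on $R$ at distance at least two along $R$ from both $l$ and $r$. Then $R_{\le l}$, $b$, $R_{\ge r}$ and $a$ induce a tree in which $b$ has degree three. So no such $a$ exists, and (a) follows.

For (b), let $a$ be the center and $b$ the third leaf. Then $b$ is not adjacent to the two neighbors of $a$ on $R$. By the previous paragraph $a\in\{l,r\}$, and we may assume that $a=l$. If also $a=r$, then $R$ and $b$ induce a tree. Otherwise let $a'$ follow $a$ on $R$. Then $R_{\le a'}$, $b$ and $R_{\ge r}$ induce a tree, or a connected graph whose only cycle has length four. In every case $a$ has degree three, a contradiction. This proves (b).

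The mark $u$ and its wing are in $W$. Hence $Q$ has seven consecutive vertices
$$t^-,\ u^-,\ t,\ u,\ s,\ u^+,\ s^+,$$
where $t^-,t,s,s^+\in S$. For types 2–5 we orient $Q$ so that $s$ agrees with the definition of the type.

**Type 1.** The claw with center $u$ and leaves $t,s,v$ contradicts (b).

For the other types $U$ is 1-clean, so (7) holds.

**Type 2.** Let the wings of $v$ and $w$ be $\{s,s_v\}$ and $\{s,s_w\}$. The vertices $t,s_v,s_w$ are distinct. The vertex $v$ is not on $Q$, as it is adjacent to $u$.

Suppose that $v$ is adjacent to $u^+$. By (a) its neighbors on $Q$ are $u,s,u^+$ and possibly $s^+$. If $s_v\ne s^+$, then $Q_{\le u}\,v\,Q_{\ge u^+}$ is a route, and $v$ is the center of a claw with leaves $u,u^+,s_v$. If $s_v=s^+$, then $Q_{\le u}\,v\,Q_{\ge s^+}$ is a route, and $v$ is the center of a claw with leaves $u,s^+,w$. Both contradict (b). So $v$ is not adjacent to $u^+$. It follows that $w\ne u^+$, that $w$ is not on $Q$, and by (b) that $w$ is adjacent to $u^+$.

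Let $l_v,r_v$ be the first and last neighbors of $v$ on $Q$, and define $l_w,r_w$ likewise. By (7) they are located as follows.

- If $s_v$ is on $Q$ before $u$, then $l_v$ is $s_v$ or its predecessor. Otherwise $l_v=u$.
- If $s_v$ is on $Q$ after $s$, then $r_v$ is $s_v$ or its successor. Otherwise $r_v=s$.
- The same holds for $w$ and $s_w$, with $l_w=s$ and $r_w=u^+$ in the "otherwise" cases.

Since $s_v\neq s_w$ and $Q$ is alternating, $l_v\ne l_w$ and $r_v\ne r_w$. There are three cases.

- If $l_w$ precedes $l_v$, then $s_w$ is before $u$, so $r_w=u^+$. Then $Q_{\le l_w}\,w\,Q_{\ge u^+}$ is a route, and $w$ is the center of a claw with leaves $l_w,u^+,v$.
- If $r_w$ precedes $r_v$, then $s_v$ is after $s$, so $l_v=u$. Then $Q_{\le u}\,v\,Q_{\ge r_v}$ is a route, and $v$ is the center of a claw with leaves $u,r_v,w$.
- Otherwise $Q_{\le l_v}\,v\,w\,Q_{\ge r_w}$ is a route. If $l_v=u$, then $v$ is the center of a claw with leaves $u,w,s_v$. If not, then $l_v$ precedes $t$, and $v$ is the center of a claw with leaves $l_v,w,u$.

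Each case contradicts (b).

For the remaining types $U$ is 2-clean. We also use the following rerouting. Let $x$ be a vertex of $H'$ with wing $\{s,s^+\}$, possibly $u^+$ itself. Let $Q_x$ be the part of $Q$ that starts at the last neighbor of $x$. By (7), $Q_x$ starts at $s^+$ or its successor, and $x$ has no neighbor on $Q$ before $u$. Therefore $Q_{\le u}\,x\,Q_x$ is a route if $x$ is adjacent to $u$, and $Q_{\le s}\,x\,Q_x$ is a route otherwise.

**Type 3.** If $v$ has wing $\{s,s^+\}$, then $u,s,v$ are consecutive on the route $Q_{\le s}\,v\,Q_v$, and the leaf $w$ contradicts (b). The same applies to $w$. So neither has this wing, and by (b) both are adjacent to $u^+$.

If $v$ and $w$ have different wings, then $v,u^+,w$ form a configuration of type 2. Hence both have wing $\{t,s\}$. By (b), $v$ is also adjacent to $u^-$, and by (7) the path $Q_{\le u^-}\,v\,Q_{\ge u^+}$ is a route. The claw with center $u^+$ and leaves $v,s^+,w$ contradicts (b).

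**Type 4.** By (b), $w$ is adjacent to $u^+$. Suppose that $v$ does not have wing $\{s,s^+\}$. If $v$ is adjacent to $u^+$, then $u,v,u^+$ form a configuration of type 2, and otherwise $v,w,u^+$ do. So $v$ has this wing, and $Q_{\le u}\,v\,Q_v$ is a route. By (7), $w$ has no neighbor on $Q_v$. Thus $u$, $w$ and the first vertex of $Q_v$ are the leaves of a claw centered at $v$, contrary to (b).

**Type 5.** Suppose that $x$ does not have wing $\{s,s^+\}$. Then $x$ is adjacent to $u^+$ by (b). Hence $v$ is adjacent to $u^+$, since otherwise $v,x,u^+$ form a configuration of type 2. So $u^+$ can play the role of $x$. We may therefore assume that $x$ has wing $\{s,s^+\}$, and likewise that $z$ has wing $\{t^-,t\}$.

These two wings are disjoint, so $x$ and $z$ are nonadjacent. Rerouting on both sides of $u$ gives a route on which $z,t,u,s,x$ are consecutive. The vertex $v$ is adjacent to all five, contrary to (a). ∎

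The vertex $v$ of an obstruction of type 1 can have many neighbors scattered along the path. The following lemma deals with this.

**Lemma 10.** *Let $Q$ be an induced path and $B$ a stable set disjoint from $Q$. Suppose that every $b\in B$ has a neighbor on $Q$, and is not adjacent to the successor of its first neighbor $l_b$. Then $|B|<h$, where $h=10(d+1)^2(2d^3+2)$.*

*Proof.* Suppose that $|B|\ge h$. By Lemma 6, each member of $B$ has at most $2(d+1)$ neighbors on $Q$, and each vertex of $Q$ has at most $d+1$ neighbors in $B$. So we can greedily select $2d^3+2$ members of $B$ such that neighbors of different members are at distance at least three along $Q$. Discard those, at most two, for which $l_b$ is an end of $Q$. Let $B'$ be the set that remains.

Call a vertex of $Q$ *late* if it is adjacent to some $b\in B'$ and differs from $l_b$. From $H[V(Q)\cup B']$ delete the predecessor of every late vertex. No $l_b$ is deleted, and neither is the first vertex of $Q$.

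Order the remaining vertices along $Q$, with each $b$ placed just after $l_b$. Every vertex but the first has exactly one earlier neighbor. For $b$ this is $l_b$, for a late vertex it is its neighbor in $B'$, and for any other vertex it is its predecessor. So we have an induced tree.

If the successor of $l_b$ was deleted, put it back. It has no neighbor in $B'$, and both its neighbors on $Q$ are adjacent to $b$, so it can be placed in the side of $b$. The restored vertices are pairwise nonadjacent. Thus the graph stays connected and bipartite, and now every $l_b$ has degree three. This contradicts Lemma 6. ∎

Put $M=2d^3+2h$ and $\rho=(3M)^{12}$. Notice that $\rho=d^{O(1)}$.

**Lemma 11.** *Let $U$ be $(i-1)$-clean and let $Q$ be an alternating path in $U$. Any family of pairwise separated obstructions of type $i$ in $U$, with their marks on $Q$, has fewer than $\rho$ members.*

*Proof.* Suppose that the family has $\rho$ members. The *trace* of a member $W$ is $N[W\cap S]\cap V(Q)$. It contains the mark. It has at most 12 vertices, because a vertex of $S$ outside $Q$ can be adjacent only to the ends of $Q$.

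Let $r$ be the least nonnegative integer such that some subpath $P$ of $Q$ contains the marks of $(3M)^r$ members, each having at most $r$ vertices of its trace on $P$. Then $1\le r\le12$. We have
$$(3M)^r\ge M(3M)^{r-1}+M+1.$$
So $P$ has consecutive subpaths $Q_1,\dots,Q_M$, each starting where the previous one ends, with $(3M)^{r-1}$ of these marks in the interior of each. Let $Q'$ be their union.

By the minimality of $r$, one of these members marked in the interior of $Q_j$ has $r$ vertices of its trace in that interior. Call it $W_j$. Its trace meets $Q'$ only in the interior of $Q_j$. Say that $W_j$ is *confined* if the whole set $N[W_j]$ meets $Q'$ only in the interior of $Q_j$.

For each confined $W_j$, replace $Q_j$ by the subgraph given by Lemma 9 for $Q_j$ and $W_j$. Keep the other subpaths. Since the obstructions are separated and those used are confined, the union of these pieces is an induced subgraph, and the pieces meet only at the common ends of the $Q_j$. So the union is connected and bipartite, and it has a different branch vertex for each confined $W_j$. By Lemma 6, fewer than $2d^3$ of the $W_j$ are confined.

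If $i\ge2$, then every $W_j$ is confined by (7), a contradiction. So $i=1$, and more than $2h$ of the $W_j$ are not confined. Consider one of them, with its vertices $u,v$. The vertex $v$ is not on $Q$. Every vertex of $N[W_j]\cap V(Q)$ outside the trace is a neighbor of $v$ in $U$, and its neighbors on $Q$ are not in the wing of $v$.

Thus $v$ has a neighbor on $Q'$ before or after the interior of $Q_j$. In the first case, its first neighbor on $Q'$ is outside the trace, so $v$ is not adjacent to the successor of that neighbor. In the second case the same holds with $Q'$ reversed. The vertices $v$ of different members are pairwise nonadjacent, and one of the two cases occurs more than $h$ times. This contradicts Lemma 10. ∎

We can now prove the structural result.

**Theorem 12.** *There is an absolute constant $\gamma$ with the following property. Let $q\ge1$ and $m=qd^{\gamma}$. Given $H$ and $S$, one can construct in time $n^{O(m)}$ a list of vertex sets, each inducing a claw-free graph, such that every stable set $T$ for which $H[S\triangle T]$ has at most $q$ components satisfies $|T\setminus Z|\le m$ for some $Z$ in the list.*

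*Proof.* Consider all sequences $X_1,\dots,X_5$ of vertex sets of size at most $m$. For each sequence and for $i=1,\dots,5$ do the following.

- Set $U_i'=U_{i-1}\setminus N[X_i]$.
- Obtain $U_i$ from $U_i'$ by removing the marks of all obstructions of type $i$ in $U_i'$.

Put $Z=S\cup U_5$ in the list. The set $U_i$ is $i$-clean, so $H[Z]$ is claw-free by Lemma 8.

Given $T$, we have to choose the $X_i$ so that the sets $E_i=T\setminus(S\cup U_i)$ stay small. Let $K=H[S\triangle T]$. Let $D$ consist of the branch vertices of $K$ and one vertex from each component that is a cycle. By Lemma 6, $|D|\le2d^3q$ and the degrees in $K$ are at most $d+1$. So $K-D$ is a union of at most $q+d|D|$ paths.

For a vertex of $T\setminus S$, the degree in $K$ equals the number of neighbors in $S$. Hence every vertex of $E_0$ is in $D$ or is an end of one of these paths. This gives $|E_0|\le qd^{O(1)}$.

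Suppose that $X_1,\dots,X_{i-1}$ have been chosen. The components of $K-(D\cup E_{i-1})$ are alternating paths in $U_{i-1}$, and there are at most $q+d(|D|+|E_{i-1}|)$ of them. For each of these paths take a maximal family of pairwise separated obstructions of type $i$ in $U_{i-1}$ with marks on that path. Let $X_i$ be the union of all the obstructions taken. By Lemma 11,

$$|X_i|\le8\rho\,\bigl(q+d(|D|+|E_{i-1}|)\bigr). \tag{8}$$

We claim that an obstruction $W$ in $U_i'$ is disjoint from $N[X_i]$. This is clear for its vertices in $U_i'$. Suppose that $s\in W\cap S$ lies in $N[X_i]$. The set $X_i$ contains the wing of each of its vertices outside $S$, so $s\in X_i$. But $s$ has a neighbor in $W\cap U_i'$, which is impossible.

By the claim and the maximality of the families, no obstruction of type $i$ in $U_i'$ has its mark on one of the paths. Therefore $E_i\subseteq E_{i-1}\cup D\cup(T\cap N[X_i])$, and Lemma 6 gives

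$$|E_i|\le|E_{i-1}|+|D|+(d+1)|X_i|. \tag{9}$$

Applying (8) and (9) five times shows that every $X_i$ and $E_i$ has size at most $qd^{\gamma}$, for a suitable absolute constant $\gamma$. Finally, $T\setminus Z=E_5$. ∎

*Proof of Theorem 2.* Given a stable set $S$ and integers $q$ and $k$, consider the following search. For each $Z$ in the list of Theorem 12, and each stable set $E$ disjoint from $Z$ with $|E|\le m$, compute a maximum weight stable set of size $k-|E|$ in the claw-free graph $H[Z\setminus N[E]]$, if there is one. Add $E$ to it, and keep the heaviest set found. The result is at least as heavy as every stable set $T$ of size $k$ for which $H[S\triangle T]$ has at most $q$ components. The search solves $n^{O(m)}$ problems in claw-free graphs.

We first treat the problem without a cardinality constraint. Deleting vertices does not increase the imbalance, so we may assume that the weights $c$ are nonnegative integers. If $S$ is not optimal and $T$ is, then exchanging some single component of $H[S\triangle T]$ improves $S$. So the search with $q=1$, run for all $k$, either finds a heavier stable set or proves that $S$ is optimal.

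Apply these improvements to the weights $\lfloor c/2^j\rfloor$ for decreasing $j$. Start from $S=\emptyset$ and a value of $j$ for which all these weights vanish. A set that is optimal for $j+1$ is within $n$ of the optimum for $j$. Hence each $j$ needs at most $n$ improvements, and for $j=0$ we obtain a maximum weight stable set.

Now let $k$ be prescribed. Use this algorithm to compute the set $S$ of Lemma 7, and run the search with $q=2d-1$. By Lemma 7(ii) it returns a maximum weight stable set of size $k$. In all searches $m=d^{O(1)}$, which gives the stated running time. ∎

**Remark 13.** The exponent in Theorem 2 must grow with $d$, unless FPT = W[1]. A graph whose vertex set is partitioned into $d$ cliques has imbalance at most $d$. Deciding whether such a graph has a stable set of size $d$ is W[1]-hard, and under the Exponential Time Hypothesis it cannot be done in time $f(d)\,n^{o(d)}$ for any computable $f$; see [10].

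## 4. THE p-MEDIAN PROBLEM

The *conflict graph* $H_G$ of $G=(V,A)$ has vertex set $A$. Two arcs are adjacent in $H_G$ when the tail of one is an endnode of the other.

*Proof of Theorem 3.* Use (2) to eliminate the variables $y$. Equation (1) becomes $\sum_a x(a)=|V|-p$, and opening costs become arc costs plus a constant. The 0–1 points of $P(G)$ become the incidence vectors of the stable sets of $H_G$, and they satisfy (6).

Every point of $P(G)$ satisfies $0\le x\le 1$. For adjacent arcs it satisfies
$$x(u,v)+x(u,w)\le1-y(u)\le1,\qquad x(u,v)+x(v,w)\le y(v)+1-y(v)=1.$$
Hence
$$STAB(H_G)\subseteq PC(G)\subseteq P(G)\subseteq FRAC(H_G). \tag{10}$$
Under either hypothesis, Lemma 4 gives $\operatorname{imb}(H_G)\le d$. Now apply Theorem 2, with the negatives of the costs as weights. ∎

The same proof works when (6) is replaced by any family of inequalities valid for the integer points of $P(G)$. It also applies to the intersection graph of the columns of any 0–1 matrix, which gives the following.

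**Corollary 14.** *Fix $d$. Let $B$ be a 0–1 matrix with no zero column, such that $\{x\ge0: Bx\le\mathbf 1,\ \mathbf 1^{T}x=k\}$ has denominators at most $d$ for every integer $k$. Then the weighted set packing problem for $B$, with or without a cardinality constraint, can be solved in polynomial time.*

We finish with two limits of Theorem 3. The first shows that the hypothesis cannot be restricted to the given value of $p$. The second shows that the form $\{0,1,\alpha,1-\alpha\}$, which by [3, Lemma 3] holds whenever $P(G)$ is integral, is not enough without a bound on the denominator of $\alpha$. Both reductions are of a standard kind.

**Theorem 15.** *The pMP is NP-hard on*

(i) *the pairs $(G,p)$ for which $P_p(G)$ is half-integral;*

(ii) *the graphs $G$ for which $P(G)$ is integral.*

*Proof.* Let $F=(I,J)$ be an undirected graph. In both constructions $G$ has a node $r$ with no outgoing arc, a node $f_i$ and an arc $(f_i,r)$ for each $i\in I$, and a node $e$ for each $e\in J$.

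(i) Add a node $g_i$ and an arc $(g_i,f_i)$ for each $i\in I$. Add the arcs $(e,f_i)$ and $(e,f_j)$ for each $e=ij\in J$. Let $p=|I|+1$.

We have $y(r)=1$ and $y(g_i)+y(f_i)\ge1$. So (1) forces $y(g_i)+y(f_i)=1$ and $y(e)=0$. Thus $P_p(G)$ is described by
$$0\le x(e,f_i)\le y(f_i),\qquad 0\le y(f_i)\le1,\qquad x(e,f_i)+x(e,f_j)=1,$$
and every other variable equals $0$, $1$, $y(f_i)$ or $1-y(f_i)$.

Each row has at most two nonzero coefficients, equal to $\pm1$. A nonsingular square system of such rows splits into parts, each consisting of a tree of two-variable equations and one further equation. So its solution is half-integral. Give cost 1 to the arcs $(g_i,f_i)$ and cost 0 to the others. The optimum of the pMP is then the minimum size of a vertex cover of $F$.

(ii) Let $4\le\kappa\le|I|$. Add an arc $(e,r)$ for each $e\in J$. For each end $i$ of $e$, add a node $s_{e,i}$ with arcs to $e$ and to $f_i$. The graph $H_G$ is bipartite, one side being formed by the arcs $(f_i,r)$ and $(s_{e,i},e)$. So $FRAC(H_G)=STAB(H_G)$, and $P(G)$ is integral by (10).

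Give weight $|I|+1$ to the arcs leaving the nodes $s_{e,i}$, weight 1 to the arcs $(f_i,r)$, and weight 0 to the others. The costs are the negatives of the weights. Choose $p$ so that a solution has exactly $2|J|+|I|-\kappa+\binom{\kappa}{2}$ arcs.

A solution of weight at least $2|J|(|I|+1)+|I|-\kappa$ assigns every $s_{e,i}$, and it has $\kappa'\le\kappa$ centers among the $f_i$. It therefore uses $\binom{\kappa}{2}-\kappa+\kappa'$ arcs $(e,r)$. For each such $e=ij$, both $f_i$ and $f_j$ are centers. Hence
$$\binom{\kappa'}{2}-\kappa'\ge\binom{\kappa}{2}-\kappa.$$
Since $\kappa\ge4$, this forces $\kappa'=\kappa$, and these centers correspond to a clique of $F$.

Conversely, given a clique of size $\kappa$, use the arcs $(f_i,r)$ for $i$ outside the clique and the arcs $(e,r)$ for $e$ inside it. Assign $s_{e,i}$ to $f_i$ if $e$ is inside the clique, and to $e$ otherwise. This solution has the required number of arcs and the required weight. ∎

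We do not know whether the graphs of imbalance at most $d$ can be recognized in polynomial time for fixed $d\ge2$. We also do not know whether, for the conflict graphs $H_G$, the exponent in Theorem 2 can be made independent of $d$.
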